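# Balanced Least Squares with Multiple Outputs: How Close to Maximum Likelihood in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

**Abstract**—With one output, Balanced Least Squares (BLS) finds the exact maximum likelihood (ML) estimate of a linear system with noisy inputs. We ask how much of this guarantee survives, for arbitrary data, with $m$ inputs, $p$ outputs and known positive definite noise covariances. Let $k=\min(m,p)$, and let $\Delta$ be the eigenvalue gap of the associated Total Least Squares (TLS) problem. The direct semidefinite relaxation has an unbounded error, even for two outputs. Nevertheless, we give a randomized polynomial-time estimator whose BLS cost exceeds the optimum by at most $k[1+\log(1+\min(1,1/\Delta))]<1.7k$. Conversely, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, an excess of $(1-\varepsilon)k$ cannot be guaranteed for any fixed $\varepsilon>0$, even with white noises and $\Delta\ge1/\varepsilon$. Thus, for $p\le m$, the worst-case price of polynomial time lies between $0.5$ and $0.85$ nats of log-likelihood per observation and output, and it tends to exactly $0.5$ as $\Delta$ grows.

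**Keywords**—*Balanced Least Squares (BLS), Total Least Squares (TLS), Maximum Likelihood, Mixed Discriminant, Hardness of Approximation.*

## I. INTRODUCTION: NOISY INPUTS AND MULTIPLE OUTPUTS

Consider a system whose known input $x\in\mathbb R^m$ and output $y\in\mathbb R^p$ satisfy
$$y=H^T(x+u)+n,$$
where $H\in\mathbb R^{m\times p}$ is unknown. The noises $u\sim\mathcal N(0,C_u)$ and $n\sim\mathcal N(0,C_n)$ are independent of each other and over time, with known positive definite covariances. Stack $N$ observations as the rows of $X$ and $Y$, and define
$$R=\tfrac1N[Y,-X]^T[Y,-X],\qquad C=\begin{bmatrix}C_n&0\\0&C_u\end{bmatrix},\qquad \tilde H=\begin{bmatrix}I\\H\end{bmatrix}.$$
Up to a constant, the log-likelihood is $-\frac N2J(H)$, where
$$J(H)=\operatorname{tr}\big[(\tilde H^TC\tilde H)^{-1}\tilde H^TR\tilde H\big]+\log\det(\tilde H^TC\tilde H).\tag{1}$$
The first term is the TLS cost, and the second one balances the empirical and theoretical residual covariances. We write $J^*=\min_HJ(H)$. If $\lambda_1\le\dots\le\lambda_{m+p}$ are the generalized eigenvalues of $(R,C)$, we put
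$$k=\min(m,p),\qquad \Delta=\lambda_{p+1}-\lambda_p,\qquad \tau=\min(1,1/\Delta),$$
with $\tau=1$ when $\Delta=0$.

Whitening the noises shifts $J$ by a constant, so we take $C=I$ from now on. If $Q$ is an orthonormal basis of the range of $\tilde H$ and $Q_1$ is its upper $p\times p$ block, then $J(H)$ equals
$$f(Q)=\operatorname{tr}(Q^TRQ)-\log(\det Q_1)^2.\tag{2}$$
Conversely, every orthonormal $Q$ with $Q_1$ invertible comes from exactly one $H$. Three remarks place the problem in context.

*Remark 1:* For $p=1$ the problem is solved. Wiesel, Eldar and Yeredor [2] reduced it to a one-dimensional search (see also [3]). Vía and Santamaría [1] named the estimator BLS and proved that its semidefinite relaxation is tight. Their sequel [4], which is the closest work to ours, formulates the multiple-output problem as a rank constrained semidefinite program and identifies scenarios in which its relaxation remains tight.

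*Remark 2:* The direct relaxation has no uniform guarantee. It replaces $QQ^T$ by a matrix $0\preceq M\preceq I$ of trace $p$, with cost $\operatorname{tr}(RM)-\log\det M_{11}$. Take $p\ge2$ and $R=\rho(I-ee^T)$, where $e$ is the first input coordinate. The feasible point $M=\operatorname{diag}((1-1/p)I_p,1,0,\dots,0)$ costs at most $\rho(p-1)+\log4$. A rank-$p$ projector, however, satisfies $\det M_{11}=\det(I-M_{22})\le w$, where $w=1-e^TMe$. Its cost is at least
$$\rho(p-1)+\rho w-\log w\ \ge\ \rho(p-1)+1+\log\rho .$$
The difference diverges with $\rho$, and it does not change if we add $I$ to make $R$ positive definite.

*Remark 3:* Shu [5] proved NP-hardness of the related unbalanced Procrustes problem. Peregudin [6] found sharp approximation thresholds for means of many compressed determinants, with a subspace of fixed dimension. For the selection of vectors of maximum determinant from finite lists, exponential approximation factors are attainable [7]–[9] and necessary [10], with different constants in the exponents. None of these works treats (2), where one determinant of growing order competes with a quadratic cost on an orthonormal frame.

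We therefore ask whether an efficient estimator can keep $J(\hat H)-J^*$ below a bound that is independent of the data, and how small that bound can be. To our knowledge, no such bound was known. Section II achieves $k[1+\log(1+\tau)]$. Section III shows that the leading term $k$ cannot be reduced by any constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## II. AN ESTIMATOR WITH A UNIFORM GUARANTEE

We may assume $p\le m$, so that $k=p$. Indeed, the orthogonal complement of the range of $\tilde H$ is the range of $[-H,I]^T$, and $\det(I+H^TH)=\det(I+HH^T)$. Passing to the complement therefore exchanges inputs and outputs, replaces $R$ by $-R$, shifts the cost by $\operatorname{tr}R$, and preserves $\Delta$. This section uses only the symmetry of $R$.

### A. Reformulation Around the TLS Solution

Write $R=V\operatorname{diag}(\Lambda_-,\Lambda_+)V^T$, where $V$ is orthogonal and $\Lambda_-$ holds the $p$ smallest eigenvalues. Let $J_{\rm TLS}=\operatorname{tr}\Lambda_-$. Denote the first $p$ rows of $V$ by $[A,B]$, with $A$ of size $p\times p$. For $K\in\mathbb R^{m\times p}$ define
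$$\mathcal E(K)=\sum_{j,i}(\lambda_{p+j}-\lambda_i)K_{ji}^2=\operatorname{tr}[(\Lambda_+-\lambda_pI)KK^T]+\operatorname{tr}[(\lambda_pI-\Lambda_-)K^TK].\tag{3}$$
By the polar decomposition, each $p$-dimensional subspace has an orthonormal basis $Q=V[\Gamma;S]$, where the semicolon denotes stacking, $S^TS\preceq I$ and $\Gamma=(I-S^TS)^{1/2}$. Substitution in (2) gives
$$f(Q)=J_{\rm TLS}+\mathcal E(S)-\log\det(A\Gamma+BS)^2.\tag{4}$$
Here and below, $\log\det(\cdot)^2$ means the logarithm of the squared determinant.

The matrix $\Gamma$ couples the columns of $S$. The next lemma removes it at a controlled cost. Let
$$g(K)=J_{\rm TLS}+\mathcal E(K)-\log\det(A+BK)^2 .$$

*Lemma 1:*

(a) If $A+BK$ is invertible, the estimate $H_K$ associated with the range of $V[I;K]$ satisfies $J(H_K)\le g(K)+\log\det(I+K^TK)$.

(b) There is a $K$ with $g(K)\le J^*$ and $\|K\|_F^2\le\tau p$.

*Proof:* For (a), use (4) with $\Gamma=(I+K^TK)^{-1/2}$ and $S=K\Gamma$. Since $SS^T\preceq KK^T$ and $S^TS\preceq K^TK$, (3) gives $\mathcal E(S)\le\mathcal E(K)$.

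For (b), let $(\Gamma,S)$ minimize (4), and write $\Gamma=O\operatorname{diag}(c_1,\dots,c_p)O^T$ with $O=[o_1,\dots,o_p]$ orthogonal. Put $s=1$ if $\mathcal E(S)\le p$, and $s=\sqrt{p/\mathcal E(S)}$ otherwise. Column $i$ of $(A\Gamma+BS)O$ is
$$\frac{c_i+1/s}{2}\,(Ao_i+sBSo_i)+\frac{c_i-1/s}{2}\,(Ao_i-sBSo_i).$$
As $0\le c_i\le1\le1/s$, the moduli of the two coefficients add up to $1/s$. By multilinearity of the determinant, there is a diagonal sign matrix $\Sigma$ such that $K=sSO\Sigma O^T$ satisfies
$$|\det(A+BK)|\ge s^p\,|\det(A\Gamma+BS)|.$$
Moreover, $KK^T=s^2SS^T$ and $K^TK=s^2S^TS$, so $\mathcal E(K)=s^2\mathcal E(S)\le p$. Hence
$$g(K)-J^*\le(s^2-1)\mathcal E(S)-p\log s^2\le0,$$
where the case $s<1$ follows from $\log t\le t-1$ with $t=\mathcal E(S)/p$. Finally, $\|K\|_F^2\le\|S\|_F^2\le p$ and $\Delta\|K\|_F^2\le\mathcal E(K)\le p$. ∎

### B. A Convex Relaxation and Its Rounding

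We lift each column of $K$ separately. Let $z_i\in\mathbb R^{m+1}$ consist of a one followed by column $i$ of $K$. With $a_i$ denoting column $i$ of $A$, put
$$F_i=[a_i,B],\qquad D_i=\operatorname{diag}(0,\Lambda_+-\lambda_iI).$$
Then $\mathcal E(K)=\sum_iz_i^TD_iz_i$, and $A+BK$ has columns $F_iz_i$.

For positive semidefinite $p\times p$ matrices $P_1,\dots,P_p$, the *mixed discriminant* $\operatorname{Disc}$ is the coefficient of $t_1\cdots t_p$ in $\det(\sum_it_iP_i)$. The *capacity* is
$$\operatorname{Cap}=\inf_{t>0}\ \frac{\det(\sum_it_iP_i)}{t_1\cdots t_p}.$$
The mixed discriminant is linear in each argument. For $P_i=v_iv_i^T$, both quantities equal $(\det[v_1,\dots,v_p])^2$. We use three known results.

- **(F1)** $(p!/p^p)\operatorname{Cap}\le\operatorname{Disc}\le\operatorname{Cap}$ (Gurvits [11]).
- **(F2)** For rational matrices, the capacity can be computed to relative error $\delta$ in time polynomial in the input length and $\log(1/\delta)$ [12].
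- **(F3)** For rational matrices, a randomized algorithm computes the mixed discriminant to relative error $\delta$, with failure probability $\delta'$, in time polynomial in the input length, $1/\delta$ and $\log(1/\delta')$ (Chen and Liu [13, Cor. C.13]).

Capacity relaxations for determinant maximization are due to Nikolov and Singh [7]. Rounding them by conditional expectations is discussed in [8], and is carried out in [9] with the counting algorithm of [13]. Our relaxation is
$$\begin{aligned}\underset{M_1,\dots,M_p\succeq0}{\text{minimize}}\quad&\Psi=J_{\rm TLS}+\sum_i\operatorname{tr}(D_iM_i)-\log\operatorname{Cap}(F_1M_1F_1^T,\dots,F_pM_pF_p^T)\\ \text{subject to}\quad&(M_i)_{11}=1\ \text{ for all } i,\qquad\sum_i\operatorname{tr}M_i\le(1+\tau)p.\end{aligned}\tag{5}$$
The problem is convex, because $-\log\operatorname{Cap}$ is a supremum of convex functions. Taking $M_i=z_iz_i^T$ for the matrix $K$ of Lemma 1(b) shows that its optimal value is at most $J^*$.

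The rounding must also preserve the quadratic cost. For this we use the decomposition of Sturm and Zhang [14], a form of the rank reduction that makes single-output BLS tight.

*Lemma 2:* Let $M\succeq0$ and $W\succ0$ have order $m+1$, with $M_{11}=1$. Then $M$ is a convex combination of at most $m+1$ matrices $zz^T$, where each $z$ has first entry one and satisfies $z^TWz=\operatorname{tr}(WM)$.

*Proof:* Put $W'=W-\operatorname{tr}(WM)e_1e_1^T$, and write $M=\sum_ly_ly_l^T$ with linearly independent $y_l$. The numbers $y_l^TW'y_l$ sum to zero. If two of them have opposite signs, a plane rotation of the two vectors cancels one of them and preserves $M$. After at most $m$ rotations, all of them vanish. Since $W\succ0$ and $y_l\ne0$, each $y_l$ then has a nonzero first entry. Divide $y_l$ by that entry, and use the squared entry as its weight. ∎

---

**Algorithm 1** Multiple-output BLS with a uniform guarantee.

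**Input:** $R$ and $C$. **Output:** an estimate $\hat H$.

1. Whiten the noises, pass to the complement if $m<p$, and diagonalize $R$.
2. Solve (5), and set $W_i=D_i+I/(1+\tau)$.
3. For $i=1,\dots,p$:
   - Apply Lemma 2 to $(M_i,W_i)$.
   - For each resulting $z$, use (F3) to estimate $\operatorname{Disc}(F_1M_1F_1^T,\dots,F_pM_pF_p^T)$ with $zz^T$ in place of $M_i$.
   - Let $z_i$ be the vector with the largest estimate, and set $M_i=z_iz_i^T$.
4. Read $K$ from $z_1,\dots,z_p$, and return $H_K$ in the original coordinates.

---

**Theorem 1:** For all rational data and rational $C_u,C_n\succ0$, Algorithm 1 can be implemented in randomized polynomial time so that, with probability at least $2/3$,
$$J(\hat H)\le J^*+k\,[1+\log(1+\tau)].$$

*Proof:* First suppose that all computations are exact, and let $M_1,\dots,M_p$ be the solution of (5). By multilinearity, the best choice in step 3 never decreases the mixed discriminant. So (F1) gives
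$$\log\det(A+BK)^2\ge\log\operatorname{Cap}(F_1M_1F_1^T,\dots,F_pM_pF_p^T)-\log(p^p/p!).$$
The tangent of the logarithm at $1+\tau$ gives
$$\mathcal E(K)+\log\det(I+K^TK)\le\sum_iz_i^TW_iz_i-p+p\log(1+\tau).\tag{6}$$
By Lemma 2 and the last constraint in (5),
$$\sum_iz_i^TW_iz_i=\sum_i\operatorname{tr}(W_iM_i)\le\sum_i\operatorname{tr}(D_iM_i)+p.$$
Lemma 1(a) now yields
$$J(\hat H)\le\Psi+\log(p^p/p!)+p\log(1+\tau).\tag{7}$$
We have $\Psi\le J^*$ and $\log(p^p/p!)\le p-1$. This proves the bound with one unit to spare, which absorbs the following numerical errors.

A perturbation of $R$ of spectral norm $\delta$ changes $f$ by at most $p\delta$ for every $Q$, and changes $\tau$ by at most $2\delta$. A small relative perturbation $\delta$ of $C$ changes (1) by $O(\delta(p+\operatorname{tr}C^{-1}R))$ for every $H$. Thus step 1 needs only polynomially many bits.

In step 2, mix any feasible point with a small multiple of the feasible point $M_i=\operatorname{diag}(1,\frac{\tau}{2m}I)$. The capacity is monotone and homogeneous, so we may impose $M_i\succeq\delta I$ at negligible cost, with $\log(1/\delta)$ polynomial. By (F1) and the Cauchy–Binet formula,
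$$\operatorname{Cap}(F_1F_1^T,\dots,F_pF_p^T)\ge\det(AA^T+BB^T)=1.$$
On the restricted set, the capacity in (5) therefore lies in $[\delta^p,2^p]$. The objective is convex and can be evaluated by (F2), so the ellipsoid method [15] minimizes it to the required accuracy in polynomial time.

In step 3, relative error $1/(20p)$ in (F3) costs less than $1/4$ in total. The failure probabilities of the at most $p(m+1)$ calls can be made to sum to $1/3$. The candidate vectors are at most exponentially large, and the retained mixed discriminants are at least exponentially small. Polynomial precision therefore suffices in steps 3 and 4. ∎

### C. Further Comments

*Remark 4:* By (7), the optimal value of (5) is a lower bound on $J^*$ whose error is less than $1.7k$. In contrast with Remark 2, this gives a deterministic certificate of uniform quality, against which any other estimate can be checked.

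*Remark 5:* At some cost in the constant, (F3) can be replaced by Gaussian sampling, following Barvinok [16]. Draw independent Gaussian vectors $z_i$ with first entry one and $\mathbb Ez_iz_i^T=M_i$.

Every nonzero scalar Gaussian $\zeta$ satisfies $\mathbb E\log\zeta^2\ge\log\mathbb E\zeta^2-1.28$. This is trivial for constants. For $\zeta\sim\mathcal N(b,1)$, the loss at $b=0$ is Euler's constant plus $\log2$. In general $\zeta^2\sim\chi^2_{1+2\nu}$, where $\nu$ is Poisson with mean $b^2/2$. The derivative of $\mathbb E\log\zeta^2$ with respect to $b^2$ is then $\mathbb E(1+2\nu)^{-1}\ge(1+b^2)^{-1}$, so the loss is largest at $b=0$.

By concavity of the logarithm, the inequality extends to sums of squares of Gaussians. It thus applies to the mixed discriminant as a quadratic form in each $z_i$. Using it $p$ times and taking expectations in (6) gives $\mathbb EJ(\hat H)\le J^*+3k$.

## III. A LOWER BOUND FOR ALL EFFICIENT ESTIMATORS

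The term $k$ in Theorem 1 comes from (F1). We now show that it belongs to the estimation problem itself.

**Theorem 2:** Fix $0<\varepsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, for all rational data and with probability at least $2/3$, an estimate satisfying
$$J(\hat H)\le J^*+(1-\varepsilon)k .$$
The same holds for returning a number in $[J^*,J^*+(1-\varepsilon)k]$. Both statements remain true for instances with $C=I$, $R\succ0$, $p\le m$ and $\Delta\ge1/\varepsilon$.

Encoding a constraint problem as a subspace and testing it with a linear map is a technique of [17]. Matrix-valued tests appear in [18] and [6]. Our difficulty is that each column of the determinant may use a different vector of the subspace. We need a soundness bound that covers all of these vectors, including those concentrated on very few constraints.

### A. From Formulas to Subspaces

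There is a constant $0<\kappa<1$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from *far* formulas, in which every assignment violates at least a fraction $\kappa$ of the clauses [19]. Each clause involves three distinct variables. After repeating some clauses and halving $\kappa$, we may assume that the number of clauses is a power of two.

Let $\mathcal C$ be the list of clauses, and number the satisfying assignments of each clause by $a\in[7]$. Let $\mathcal H_0$ be the space of arrays $\xi\in\mathbb R^{\mathcal C\times[7]}$ for which there are numbers $\xi_0$ and $\xi_x$, one for each variable $x$, such that
$$\sum_a\xi_{v,a}=\xi_0,\qquad\sum_{a\text{ sets }x\text{ true}}\xi_{v,a}=\xi_x$$
for every clause $v$ and every variable $x$ in $v$.

For an integer $\ell$, let $\mathcal H=\mathcal H_0^{\otimes\ell}$. Its elements $z$ are indexed by $v\in\mathcal C^\ell$ and $a\in[7]^\ell$. Put $q=|\mathcal C|^\ell$ and $L=7^\ell$. We use the norm $\|z\|_{\mathcal H}^2=\mathbb E_v\sum_az_{v,a}^2$, with $v$ uniform.

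*Lemma 3:* If the formula is satisfiable, $\mathcal H$ contains a unit vector $z^*$ for which each $z^*_{v,\cdot}$ is a standard basis vector. If it is far, then every $z\in\mathcal H$ satisfies
$$\mathbb E_v\max_az_{v,a}^2\le\omega\|z\|_{\mathcal H}^2,\qquad\omega=\frac{324}{\kappa\ell}.$$

*Proof:* For the first claim, take the tensor power of the indicator array of a satisfying assignment.

Suppose that the formula is far, and consider $\xi\in\mathcal H_0$ with $\xi_0=1$. Set $x$ true when $\xi_x>1/2$. If six entries $\xi_{v,a}$ of a clause have modulus below $1/12$, this assignment agrees on $v$ with the remaining label, and so it satisfies $v$. By scaling, for every $\xi\in\mathcal H_0$, at least a fraction $\kappa$ of the clauses have two entries of modulus at least $|\xi_0|/12$.

Now take $z\in\mathcal H$ and $i\in[\ell]$. Call two labels *$i$-adjacent* if they differ exactly in position $i$. Define
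$$\mu_i(v)=\max_{a_{-i}}\Big|\sum_{a_i}z_{v,a}\Big|,\qquad s_i(v)=\max_{a,a'\ i\text{-adjacent}}\min(|z_{v,a}|,|z_{v,a'}|).$$
Fixing $(v_{-i},a_{-i})$ leaves an array in $\mathcal H_0$. Hence $\mu_i$ does not depend on $v_i$. Applying the previous paragraph to a maximizing $a_{-i}$ gives
$$\mathbb E_vs_i^2\ge(\kappa/144)\,\mathbb E_v\mu_i^2 .$$
The six entries that are $i$-adjacent to a largest entry have modulus at most $s_i(v)$. So $\max_a|z_{v,a}|\le\mu_i(v)+6s_i(v)$, and
$$\mathbb E_v\max_az_{v,a}^2\le(12/\sqrt\kappa+6)^2\,\mathbb E_vs_i^2\le(324/\kappa)\,\mathbb E_vs_i^2.\tag{8}$$

For fixed $v$, choose a pair attaining $s_i(v)$ for each $i$. These $\ell$ edges form a forest, since a cycle would have to change some position twice. Root the forest and charge each edge to its child endpoint. The endpoints charged are distinct, so $\sum_is_i(v)^2\le\sum_az_{v,a}^2$. Summing (8) over $i$ completes the proof. ∎

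### B. From Subspaces to Determinants

For $0<\eta<1$ and $G\in\mathbb R^{p\times p}$, let
$$\Phi(G)=\log\det(\eta^2I+G^TG).$$
Clearly $\Phi(G)\ge\log\det(G)^2$. The gradient of $\Phi$ has spectral norm at most $1/\eta$, so $\Phi$ is $(\sqrt p/\eta)$-Lipschitz in the Frobenius norm. The next lemma supplies the constant in Theorem 2.

*Lemma 4:* Let $G$ have independent rows $g_j^T$, with $P_j=\mathbb Eg_jg_j^T$ and $\sum_j\operatorname{tr}P_j\le p$. Let $\mathcal B$ be a fixed set of at most $\theta p$ row indices, where $\theta>0$. Then
$$\mathbb E\Phi(G)\le-p+2\eta p+\theta p\log\Big(1+\frac1{\theta\eta^2}\Big)+\frac1{2\eta^2}\sum_{j\notin\mathcal B}\|P_j\|_F^2 .$$

*Proof:* Fix $\Omega\succeq\eta^2I$ and put $t=\operatorname{tr}(\Omega^{-1}P_j)$. Jensen's inequality and elementary bounds for the logarithm give
$$\mathbb E\log\det(\Omega+g_jg_j^T)-\log\det\Omega\le\log(1+t)\le\eta t+(\eta-1-\log\eta),$$
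$$\log\det(\Omega+\eta P_j)-\log\det\Omega\ge\eta t-\|P_j\|_F^2/(2\eta^2).$$
Replace $g_jg_j^T$ by $\eta P_j$ successively for $j\notin\mathcal B$, conditioning each time on the other rows. Each replacement lowers the expected log-determinant by at most $\eta-1-\log\eta+\|P_j\|_F^2/(2\eta^2)$.

We are left with $\Omega_0+\sum_{j\in\mathcal B}g_jg_j^T$, where $\Omega_0=\eta^2I+\eta\sum_{j\notin\mathcal B}P_j$. The arithmetic-geometric mean inequality gives $\log\det\Omega_0\le p\log(\eta^2+\eta)$. The remaining sum has rank at most $\theta p$ and expected trace at most $p$. By concavity, it adds at most $\theta p\log(1+1/(\theta\eta^2))$ in expectation. To conclude, note that $\eta-1-\log\eta\ge0$ and
$$\log(\eta^2+\eta)+\eta-1-\log\eta\le2\eta-1.\qquad∎$$

Let $(\phi_{v,j})$ be an orthogonal $q\times q$ matrix with entries $\pm q^{-1/2}$, which exists because $q$ is a power of two. For an integer $d$, draw independent Haar matrices $U_{v,a}\in O(d)$. Set $p=qd$, and index columns by $c=(j,b)\in[q]\times[d]$. Define $T_c:\mathcal H\to\mathbb R^p$ through its $q$ blocks of length $d$:
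$$(T_cz)_v=\phi_{v,j}\sum_az_{v,a}U_{v,a}e_b .$$
By Cauchy–Schwarz, $\|T_c\|\le\sqrt L$. For $z^1,\dots,z^p\in\mathcal H$, put
$$G(z^1,\dots,z^p)=[T_1z^1,\dots,T_pz^p].$$

*Lemma 5:* For every $0<\delta<1$ there are constants $\eta,\ell,d_0$ such that the following holds with $d=d_0q^2$.

(a) If the formula is satisfiable, $G(z^*,\dots,z^*)$ is orthogonal.

(b) If the formula is far then, with probability at least $0.99$, we have $\Phi(G(z^1,\dots,z^p))\le-(1-3\delta)p$ simultaneously for all $z^1,\dots,z^p$ in the unit ball of $\mathcal H$.

*Proof:* In (a), $G$ is the product of a block diagonal orthogonal matrix and $\phi\otimes I_d$. We prove (b) in three steps.

*Expectation.* Fix $z^1,\dots,z^p$. Block row $v$ of $G$ is $\sum_aU_{v,a}Z_{v,a}$, where column $c=(j,b)$ of the $d\times p$ matrix $Z_{v,a}$ is $\phi_{v,j}z^c_{v,a}e_b$. The matrix $Z_{v,a}Z_{v,a}^T$ is diagonal, and its entries are at most $q$ because $(z^c_{v,a})^2\le q$. Put
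$$\gamma_{v,a}=\frac1d\|Z_{v,a}\|_F^2=\frac1p\sum_c(z^c_{v,a})^2 .$$
Then $\mathbb E_v\sum_a\gamma_{v,a}\le1$, and Lemma 3 gives $\mathbb E_v\max_a\gamma_{v,a}\le\omega$. Let $\mathcal B$ contain the rows of the blocks with $\sum_a\gamma_{v,a}>1/\theta$. By Markov's inequality, $|\mathcal B|\le\theta p$.

Multiply every row of every $U_{v,a}$ by an independent random sign. This preserves the law of $G$. Conditionally on the original matrices $U_{v,a}$, the rows of $G$ are now independent. A row of block $v$ has conditional second moment
$$P=\sum_aZ_{v,a}^Tu_au_a^TZ_{v,a},$$
where $u_a^T$ is the corresponding row of $U_{v,a}$. The traces of these matrices sum to $\sum_{v,a}\|Z_{v,a}\|_F^2\le p$, so Lemma 4 applies.

The vectors $u_a$ are independent and uniform on the unit sphere. They satisfy $\mathbb E(u_a^T\Omega u_a)^2\le3(\operatorname{tr}\Omega/d)^2$ for $\Omega\succeq0$, and $\mathbb E(u_a^T\Omega u_{a'})^2=\|\Omega\|_F^2/d^2$ for $a\ne a'$ and any $\Omega$. Therefore
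$$\mathbb E\|P\|_F^2\le3\sum_a\gamma_{v,a}^2+L^2q^2/d .$$
Outside $\mathcal B$ we have $\sum_a\gamma_{v,a}^2\le\theta^{-1}\max_a\gamma_{v,a}$. It follows that
$$\frac{\mathbb E\Phi(G)}p\le-1+2\eta+\theta\log\Big(1+\frac1{\theta\eta^2}\Big)+\frac{3\omega/\theta+L^2/d_0}{2\eta^2}.$$
Choosing $\eta,\theta,\ell,d_0$ in this order makes the right side at most $-1+\delta$.

*Concentration.* Use the Euclidean norm on the entries of the tuple $(U_{v,a})$. The matrix $G$ is a $\sqrt{Lq}$-Lipschitz function of this tuple, so $\Phi(G)$ has Lipschitz constant $\sigma=\sqrt{Lqp}/\eta$. A $\sigma$-Lipschitz function of independent Haar matrices in $SO(d)$ exceeds its mean by $t$ with probability at most $\exp(-(d-2)t^2/(24\sigma^2))$ [20, Thm. 5.17].

To pass from $O(d)$ to $SO(d)$, negate the last row of each matrix with determinant $-1$. This changes $\Phi$ by at most $2\sqrt{Lq}\,\sigma$, which is at most $\delta p/4$ for large $d_0$. Taking $t=\delta p/2$ gives
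$$\Pr\big[\Phi(G)>-(1-2\delta)p\big]\le\exp\Big(-\frac{(d-2)\delta^2\eta^2p}{96Lq}\Big).\tag{9}$$

*Uniformity.* Put $\rho=\delta\eta/\sqrt L$. Since $\dim\mathcal H\le Lq$, the unit ball of $\mathcal H$ has a $\rho$-net with at most $(3/\rho)^{Lq}$ points. Moving every $z^c$ to the net changes $G$ by at most $\rho\sqrt{Lp}$ in the Frobenius norm, and hence changes $\Phi$ by at most $\delta p$. There are at most $\exp(Lqp\log(3/\rho))$ tuples of net points. As $d=d_0q^2$, a union bound with (9) proves (b) for a sufficiently large constant $d_0$. ∎

### C. From Determinants to BLS Data

In (4), all the columns share the same matrix $B$. We use widely separated eigenvalues to give each column its own map $T_c$.

*Proof of Theorem 2:* Apply Lemma 5 with $\delta=\varepsilon/10$. Choose an orthonormal basis of $\mathcal H$, so that $T_1,\dots,T_p$ become matrices, and put $T_0=I_p$. Fix an integer $\beta\ge\max\{2,\,1/\varepsilon,\,3\sqrt L/(\delta\eta)\}$ and define
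$$T=[T_0,\beta T_1,\dots,\beta^pT_p],\qquad B=(TT^T)^{-1/2}T .$$
Here $TT^T\succeq I$. Let $m\ge p$ be the number of columns of $T$, and complete the $p$ orthonormal rows $[0_{p\times p},B]$ to an orthogonal matrix $V$.

Define $R$ by taking the columns of $V$ as eigenvectors. The first $p$ eigenvalues are $2\beta^{4p}-\beta^{4i}$, for $i=1,\dots,p$; their internal order is immaterial in (4). The columns corresponding to $T_l$ have eigenvalue $2\beta^{4p}+\beta^{4l}$, for $l=0,\dots,p$. With $C=I$, we obtain $R\succ0$, $A=0$ and $\Delta=\beta^4+1$.

In (4), write block $l$ of column $i$ of $S$ as $(\beta^{4i}+\beta^{4l})^{-1/2}w_{il}$, and let $w_i$ be the concatenation of the $w_{il}$. Then $\mathcal E(S)=\sum_i\|w_i\|^2$. Column $i$ of $TS$ is $\beta^{-i}/\sqrt2$ times
$$\sum_lc_{il}T_lw_{il},\qquad c_{il}=\Big(\frac{2}{\beta^{2(i-l)}+\beta^{2(l-i)}}\Big)^{1/2}.\tag{10}$$
Note that $c_{ii}=1$ and $\sum_{l\ne i}c_{il}^2\le4/(\beta^2-1)\le9/\beta^2$. If $\tilde G(w)$ denotes the matrix with columns (10), then
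$$f(Q)=J_0+\sum_i\|w_i\|^2-\log\det(\tilde G(w))^2,\tag{11}$$
where
$$J_0=J_{\rm TLS}+\log\det(TT^T)+\sum_i\log(2\beta^{2i}).$$

*Satisfiable formulas.* Take $w_{ii}=z^*$ and all other blocks zero. The columns of $S$ are orthogonal and have norm below one, so $S$ is feasible. By Lemma 5(a), $\tilde G(w)$ is orthogonal. Thus
$$J^*\le J_0+p.\tag{12}$$

*Far formulas.* Assume the event in Lemma 5(b). Normalizing each $w_i$ does not increase the right side of (11), because $t-\log t\ge1$. For unit vectors $w_i$,
$$\|\tilde G(w)-G(w_{11},\dots,w_{pp})\|_F\le3\sqrt{Lp}/\beta .$$
The Lipschitz bound and the choice of $\beta$ give $\log\det(\tilde G(w))^2\le\Phi(\tilde G(w))\le-(1-4\delta)p$. Thus
$$J^*\ge J_0+p+(1-4\delta)p.\tag{13}$$

*Rational data.* Since $\ell,d_0,\beta$ are constants, $m$ and $p$ are polynomial in the size of the formula. Rounding the $T_c$ to inverse polynomial accuracy changes (12) and (13) by $o(p)$. This follows from the orthogonality of $G$ in the first case and the Lipschitz property of $\Phi$ in the second. The Haar matrices therefore need only be sampled to that accuracy, for example by orthonormalizing discretized Gaussian matrices.

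The norms of $T$ and $R$ are $2^{O(p)}$, and $TT^T\succeq I$. Taking $N=m+p$, we can therefore compute in polynomial time a rational approximation $[Y,-X]$ of $\sqrt N R^{1/2}$ whose sample matrix is within $1/p$ of $R$ in spectral norm. This changes every value of $J$ by at most one, and it preserves $R\succ0$ and $\Delta\ge1/\varepsilon$.

Finally, $k=p$. Either of the algorithms in the statement would produce a value at most $J_0+p+(1-10\delta)p+o(p)$ for a satisfiable formula, and at least $J_0+p+(1-4\delta)p-o(p)$ for a far formula. Since $J_0$ can be computed to the required accuracy, the two cases could be distinguished with probability bounded above $1/2$. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## IV. CONCLUSIONS

With known positive definite noise covariances, multiple-output BLS admits a polynomial-time likelihood guarantee that is independent of the data. Let $c(\Delta_0)$ be the infimum of the constants $c$ for which a randomized polynomial-time estimator guarantees $J(\hat H)\le J^*+ck$ on all instances with $\Delta\ge\Delta_0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Theorems 1 and 2 give
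$$1\le c(\Delta_0)\le1+\log\big(1+\min(1,1/\Delta_0)\big).$$
The order $k$ is therefore optimal for every $\Delta_0$, and the constant is exactly one in the limit of large TLS gaps. We have not determined it for small gaps, where it lies in $[1,1+\log2]$.

These are worst-case statements about the likelihood, and they do not bound the mean square error. The hard instances have an exponentially large dynamic range and are not typical samples from the model.
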